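\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\cI}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cA}{\mathcal A}
\newcommand{\one}{\mathbf 1}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\dis}{dis}
\def\hat{\widehat}
\def\tilde{\widetilde}

\title{Optimal Covariate Assistance in Grade of Membership Models\\ via Effective Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

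\begin{document}
\maketitle

\begin{abstract}
In the covariate-assisted grade of membership model, binary responses and auxiliary covariates are driven by the same mixed membership scores. The existing uniform error bound for these scores requires that each data source determine the whole latent structure on its own, that the two sources have comparable total noise, and that their weight be fixed in advance. We remove these requirements and determine the optimal rate. Each source contributes an effective information matrix, which may be singular or ill-conditioned, and the error is governed by the sum of the two. If $\lambda$ is the smallest eigenvalue of this sum, then for $N$ subjects and a bounded number of balanced profiles the minimax row-wise error is of order $\min\{1,(\log N/\lambda)^{1/2}\}$. The lower bound holds for each pair of signal matrices separately, and for strong signals we obtain the exact rate for any number of profiles. The upper bound is attained by a polynomial-time method that compresses each source before combining them. Its balance parameter is chosen from the data, and arbitrary covariates cannot worsen the covariate-free rate. We also give a model in which the method is consistent, while estimators based on the off-diagonal entries of a weighted sum of Gram matrices are not.
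\end{abstract}

\section{Introduction}

The grade of membership model \citep{woodbury,erosheva} describes each of $N$ subjects as a convex combination of $K$ extreme profiles. The weights of the combination, called mixed membership scores, are to be learned from the subjects' responses to $J$ items. Since a score is reported for every individual, it is natural to ask for accuracy uniformly over subjects. Spectral methods are well suited to this task: the expected response matrix has low rank, and the rows of its singular vectors lie in a simplex \citep{chengu,chg}.

Many studies also record $W$ covariates on the same subjects. \citet{xugu} introduced a model in which the covariate matrix $X$ shares its scores with the response matrix $R$. They correct the diagonals of $RR^\top$ and $XX^\top$ by heteroskedastic principal component analysis \citep{zcw,ycf}, add the results with a balance parameter $\alpha$, and search for a simplex in the leading eigenspace. Their main theorem bounds the largest error of an estimated score. For strong, well-conditioned signals the bound is $(J+W)^{-1/2}$ up to logarithmic factors.

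That theorem leaves out the situations in which covariates matter most. It assumes that each source has rank $K$ and is strong enough to reveal the whole latent subspace. It therefore does not apply when the items distinguish some profiles and the covariates distinguish the others. It also assumes that the two sources have comparable total noise, its bound grows with several condition numbers, and it does not cover a data-driven $\alpha$. No lower bound is given, and \citet[Section 6]{xugu} pose the optimal weighting of the sources as an open problem.

In this paper we solve the weighting problem at the level of rates. A source with many columns pays for the estimation of its own loadings, and the price differs from one latent direction to another. What remains is an \emph{effective information matrix}. We show that the two effective information matrices add. The appropriate weights are therefore matrices, and we obtain them implicitly by projecting each source on $K-1$ directions learned from other subjects.

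Our analysis has four parts. First, we bound the row-wise error in terms of the total effective information alone. The bound involves no condition number, no balance between the sources and no lower bound on $J$ or $W$. Second, we prove it for a data-driven balance parameter, and show that the same estimator keeps the covariate-free rate for completely arbitrary covariates. Third, we prove a matching lower bound for each pair of signal matrices. Fourth, we show that adding Gram matrices can destroy the information needed for consistency. The gain thus cannot be had by applying a better single-matrix method, such as the condition-number-free method of \citet{zhouchen}, to the stacked data.

Section \ref{sec:method} describes the model and the estimator. Section \ref{sec:theory} states the results and compares them with the earlier bound. Section \ref{sec:discussion} discusses related work and the remaining gaps. All proofs are in the appendices.

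\section{Methodology}\label{sec:method}

\subsection{Notation}

The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. For a matrix $A$, the spectral norm, Frobenius norm and largest Euclidean row norm are $\|A\|$, $\|A\|_F$ and $\|A\|_{2,\infty}$. Its $k$th singular value, condition number, column space and pseudoinverse are $\sigma_k(A)$, $\kappa(A)$, $\col(A)$ and $A^+$. The submatrix with rows in $\cT$ is $A_\cT$, and $\tilde A_\cT$ is $A_\cT$ with its column means subtracted. The positive semidefinite order is $\preceq$, the coordinate vectors are $e_k$, and $\one$ is a vector of ones. Throughout, $K\ge2$ is known and $r=K-1$.

\subsection{Model set up and effective information}

Let $\Pi\in[0,1]^{N\times K}$ have rows $\pi_i^\top$ that sum to one. We observe
\begin{equation}\label{eq:model}
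R=\Pi\Theta^\top+E^R\in\mathbb R^{N\times J},\qquad X=\Pi M^\top+E^X\in\mathbb R^{N\times W},
\end{equation}
where $\Pi,\Theta,M$ are deterministic and the noise has mean zero. The loss is
\[
\err(\hat\Pi,\Pi)=\min_P\|\hat\Pi-\Pi P\|_{2,\infty},
\]
the minimum being over permutation matrices. We index the sources by $s\in\{R,X\}$ and write $Y^R=R$, $Y^X=X$, $p_R=J$ and $p_X=W$.

\begin{assumption}[Pure subjects]\label{as:pure}
Each of $e_1^\top,\dots,e_K^\top$ is a row of $\Pi$.
\end{assumption}

\begin{assumption}[Sub-Gaussian noise]\label{as:subg}
The rows of $[E^R\mid E^X]$ are independent, and $\E\exp(E^s_{i,:}v)\le\exp(\sigma_s^2\|v\|^2/2)$ for all $s,i,v$.
\end{assumption}

Independent binary responses satisfy Assumption \ref{as:subg} with $\sigma_R=1/2$, by Hoeffding's lemma. We accordingly treat $\sigma_R$ as known and $\sigma_X$ as unknown. Variances may differ across entries, and the variables of one subject may be dependent.

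Only differences between profiles are informative about the scores. Let the columns of $H\in\mathbb R^{K\times r}$ be an orthonormal basis of $\one^\perp$, let $F$ be $\Pi H$ with its column means subtracted, and put
\[
\Gamma=F^\top F,\qquad L_R=\Theta H/\sigma_R,\qquad L_X=MH/\sigma_X,\qquad D_s=L_s^\top L_s .
\]
With $\bar\pi$ the average score, $\Pi=\one\bar\pi^\top+FH^\top$. Hence, for suitable intercepts $c_s$,
\begin{equation}\label{eq:centred}
Y^s=\one c_s^\top+\sigma_sFL_s^\top+E^s .
\end{equation}
Assumption \ref{as:pure} makes $\Gamma$ invertible. Define the \emph{effective information}
\begin{equation}\label{eq:info}
\cI_s=D_s(D_s+p_s\Gamma^{-1})^{-1}D_s,\qquad \cI=\cI_R+\cI_X,\qquad \lambda=\lambda_{\min}(\cI).
\end{equation}
With known loadings and Gaussian noise, $D_s$ would be the Fisher information for one score. Formula \eqref{eq:info} discounts a direction in which $\Gamma^{1/2}D_s\Gamma^{1/2}$ has eigenvalue $a$ by the factor $a/(a+p_s)$. The scalar form of this discount is familiar from singular subspace estimation and two-class clustering \citep{caizhang,ndaoud,afw}.

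Note that $\lambda>0$ exactly when the columns of $[\Theta^\top\mid M^\top]^\top$ are affinely independent. This is the condition in the identifiability result of \citet[Proposition 2]{xugu}, and it allows both $D_R$ and $D_X$ to be singular.

\subsection{Estimation by compressing each source}

Algorithm \ref{alg:compress} learns at most $r$ directions in the space of variables of one source. It uses the inner products between two disjoint groups of subjects. These involve no diagonal entry of a Gram matrix, so heteroskedasticity causes no bias.

\begin{algorithm}[ht]
\caption{Compression of one source.}\label{alg:compress}
\begin{algorithmic}[1]
\Require Submatrices $Y_1,Y_2$ of the source, formed by two disjoint groups of subjects.
\State Let $Q$ consist of $r$ leading left singular vectors of $\tilde Y_1\tilde Y_2^\top$.
\State Return an orthonormal basis $\hat V$ of $\col(\tilde Y_1^\top Q)$.
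\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:main} projects the remaining subjects on these directions and combines the two projected sources. A profile may have only one pure subject, so no subject can be discarded. We therefore do this twice and align the two results on a common fold.

\begin{algorithm}[ht]
\caption{Covariate-assisted estimation of the scores.}\label{alg:main}
\begin{algorithmic}[1]
\Require $R$, $X$, $K$, $\sigma_R$ and a finite grid $\cA\subset[0,\infty)$.
\State Assign the subjects independently and uniformly to folds $1,\dots,5$.
\State Apply Algorithm \ref{alg:compress} to folds 1 and 2 of each source, giving $\hat V_R,\hat V_X$. Let $\cT$ be the union of the other folds, and $Z_s=Y^s_\cT\hat V_s$.
\State For $\alpha\in\cA$, let $\hat U_\alpha$ consist of $\one$ and $r$ leading left singular vectors of $[\tilde Z_R\mid\sqrt\alpha\,\tilde Z_X]$. Put $U'=\hat U_{\hat\alpha}$, with $\hat\alpha$ given by \eqref{eq:select}.
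\State Repeat Steps 2 and 3 with folds 3 and 4 in place of 1 and 2, giving $U''$.
\State Let $U'_5,U''_5$ be the rows belonging to fold 5. Set $\hat U_{i,:}=U'_{i,:}$ in folds 3, 4 and 5, and $\hat U_{i,:}=U''_{i,:}(U''_5)^+U'_5$ in folds 1 and 2.
\State Apply Algorithm \ref{alg:vertex} to $\hat U$ and return $\hat\Pi$.
\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg:vertex} finds the simplex. Its first two steps are the robust-loner search of \citet{agkm}, run in a norm determined by the data. The output is then unchanged by invertible linear maps of the rows, which removes the dependence on $\kappa(\Pi)$. Preconditioning serves the same purpose in \citet{gv}.

\begin{algorithm}[ht]
\caption{Vertex search.}\label{alg:vertex}
\begin{algorithmic}[1]
\Require $\hat U\in\mathbb R^{N\times K}$ with rows $u_i^\top$. Write $\|v\|_*=\min\{\|w\|_1:\hat U^\top w=v\}$.
\State Call $i$ extreme if the $\|\cdot\|_*$-distance from $u_i$ to the convex hull of $\{u_l:\|u_l-u_i\|_*\ge1/20\}$ exceeds $1/100$.
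\State Let $S=(S_1,\dots,S_K)$ be a maximal set of extreme subjects at pairwise $\|\cdot\|_*$-distance at least 1.
\State Repeat $\lceil\log_2K\rceil$ times: replace all $S_k$ simultaneously by $\arg\max_i(\hat U\hat U_S^{-1})_{ik}$.
\State Return $\hat U\hat U_S^{-1}$ with each row projected on the probability simplex.
\end{algorithmic}
\end{algorithm}

Ties are broken arbitrarily, and singular vectors of a rank-deficient matrix are completed arbitrarily. If a step cannot be carried out, any membership matrix is returned.

\subsection{Selection of the balance parameter}

After compression, $\alpha$ only has to equalize the two noise levels, so its ideal value is $\sigma_R^2/\sigma_X^2$. Since $\sigma_X$ is unknown, we use a discrepancy rule in the spirit of \citet{morozov}. Put
\[
\omega=\sqrt{K+\log N},\qquad \nu(A)=\max\Big\{\frac{\|A\|}{\sqrt N},\frac{\|A\|_{2,\infty}}{\omega}\Big\},\qquad
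\dis_s(\alpha)=\min_G\nu(Z_s-\hat U_\alpha G).
\]
Among the values that fit the responses to within their noise level, we take the one that fits the covariates best:
\begin{equation}\label{eq:select}
\hat\alpha=\arg\min\{\dis_X(\alpha):\alpha\in\cA,\ \dis_R(\alpha)\le60\sigma_R\}.
\end{equation}
The guarantees do not depend on the size of $\cA$, so one may use zero and all powers of two in a very wide range. The whole procedure consists of polynomially many singular value decompositions, linear programs and convex regressions.

\section{Theoretical guarantees}\label{sec:theory}

\subsection{Finite-sample error bounds}

Let $\mu=(N/K)\max_i\pi_i^\top(\Pi^\top\Pi)^{-1}\pi_i\ge1$ be the incoherence of $\col(\Pi)$.

\begin{theorem}\label{thm:main}
There are absolute constants $C_0,c_0>0$ with the following property. Let Assumptions \ref{as:pure} and \ref{as:subg} hold, let $N\ge C_0\mu K\log N$, and put
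\[
\eps=\sqrt{\frac{\mu K+\log N}{\lambda_{\min}(\cI_R+\cI_X)}} .
\]
Each conclusion below holds with probability $1-O(N^{-10})$.
\begin{itemize}
\item[(a)] If $\sqrt K\eps\le c_0$ and $\cA$ contains a value $\alpha^*$ within a factor two of $\sigma_R^2/\sigma_X^2$, then
\[
\err(\hat\Pi,\Pi)\lesssim\eps .
\]
\item[(b)] If in addition $\cA=\{\alpha^*\}$, then
\[
\err(\hat\Pi,\Pi)\lesssim\sqrt{\tr(\cI^{-1})+\frac{\log N}{\lambda}}+\sqrt K\eps^2 .
\]
\item[(c)] Drop all assumptions on $X$, including \eqref{eq:model}. Define $\eps_R$ as $\eps$ with $\cI_X=0$. If $\sqrt K\eps_R\le c_0$ and $0\in\cA$, then $\err(\hat\Pi,\Pi)\lesssim\eps_R$.
\end{itemize}
\end{theorem}

Consider bounded $K$ and $\Gamma\asymp NI$. If $D_R\asymp JI$ and $D_X\asymp WI$, the error is of order $\{\log N/(J+W)\}^{1/2}$, whatever the ratio $J/W$. Suppose instead that $K=3$, that the items only separate the first profile from the other two, and that a single covariate with $\sigma_X\le1$ separates the second from the third. If these differences are of constant size, then $\lambda\asymp\min\{J,\sigma_X^{-2}\}$. Neither source identifies the scores, but together they give uniform consistency once $\lambda/\log N\to\infty$.

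\citet{xugu} measure noise by its variance and allow bounded entries with a much larger range, as occurs for sparse responses. The next result covers such noise. Write $d_s=\max\{N,p_s\}$ and $q_s=\min\{p_s,\sqrt{Np_s}\}$. In \eqref{eq:info}, $\sigma_s$ now denotes the following bound on the standard deviation.

\begin{assumption}[Bounded noise]\label{as:bdd}
The entries of $E^s$ are independent, have variance at most $\sigma_s^2$, and are bounded by $b_s\sigma_s$, where $b_s^2\log d_s\lesssim q_s$. An orthonormal basis $V_s$ of $\col(L_s)$ satisfies $\|V_s\|_{2,\infty}^2\le\mu_0K/p_s$.
\end{assumption}

\begin{theorem}\label{thm:bdd}
Let Assumptions \ref{as:pure} and \ref{as:bdd} hold, and put
\begin{gather*}
\omega_b=\sqrt{K+\log N}+\max_s b_sK\sqrt{\mu_0/q_s}\,\log N,\qquad
\eps_b=\sqrt{(\mu K+\omega_b^2)/\lambda},\\
\ell_s=\min\{N\log^2N,\ N+\sqrt{Np_s}\log N\}.
\end{gather*}
For a large constant $C_1$, modify Algorithm \ref{alg:main} as follows: replace $\omega$ by $\omega_b$ and $60$ by $C_1$, and set to zero the rows of $\hat V_s$ whose squared norm exceeds $C_1\mu_0K^2/q_s$. Let $\cA$ be as in Theorem \ref{thm:main}(a). If, for suitable constants $C_0,c_0$,
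\[
N\ge C_0(\mu K+\omega_b^2)\log N,\qquad \cI\succeq C_0(\ell_R+\ell_X)\Gamma^{-1},\qquad \sqrt K\eps_b\le c_0,
\]
then $\err(\hat\Pi,\Pi)\lesssim\eps_b$ with probability $1-O(N^{-10})$.
\end{theorem}

We now compare with \citet[Theorem 2]{xugu}. Their bound is
\[
\mathcal B_\alpha=(1+\alpha+\alpha^2)\,\kappa_{\max}^2\,\kappa(\Pi)^2\,\sigma_1(\Pi)\sqrt{\frac{\mu_*K}{N}}\;\frac{\zeta_R+\alpha\zeta_X}{\sigma_K(\mathcal G)} .
\]
Here $\mathcal G=(\E R)(\E R)^\top+\alpha(\E X)(\E X)^\top$ and $\kappa_{\max}^2=\kappa(\E R)^2+\kappa(\E X)^2$. The number $\mu_*$ is their joint incoherence parameter, which bounds $\mu$ and may be used as $\mu_0$, and
\[
\zeta_s=\sigma_s^2\sqrt{Np_s}\log d_s+\sigma_s\,\sigma_1(\E Y^s)\sqrt{N\log d_s}.
\]
Besides Assumptions \ref{as:pure} and \ref{as:bdd}, their hypotheses include, for both sources,
\begin{equation}\label{eq:old}
\sqrt K\mathcal B_\alpha\lesssim1,\qquad N\gtrsim\mu_*^2K\log^2d_s,\qquad \zeta_s\ll\sigma_K(\E Y^s)^2/\kappa(\E Y^s)^2 .
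\end{equation}
They further require $p_s\gtrsim K\log^4d_s$ and $\sigma_R^2J\log d_R\asymp\sigma_X^2W\log d_X$.

\begin{proposition}\label{prop:compare}
Let $\E R$ and $\E X$ have rank $K$. For every $\alpha\ge0$,
\begin{equation}\label{eq:compare}
\sqrt{\frac{\mu_*K\log N}{\lambda}}\le\frac{\mathcal B_\alpha}{(1+\alpha+\alpha^2)\kappa_{\max}^2\kappa(\Pi)^2}.
\end{equation}
If $Kb_s^2\log d_s\lesssim q_s$ for both sources, then $\eps_b$ is at most a constant times the left side of \eqref{eq:compare}, and \eqref{eq:old} with suitable constants implies the three conditions of Theorem \ref{thm:bdd}.
\end{proposition}

The condition on $b_s$ is automatic for bounded $K$. Under it, Theorem \ref{thm:bdd} applies whenever the earlier theorem does, and improves its bound at every $\alpha$ by at least the denominator in \eqref{eq:compare}. If the sub-Gaussian parameters are comparable to the standard deviations, Theorem \ref{thm:main} gains a further factor $\min\{\mu_*K,\log N\}^{1/2}$, for all $K$.

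\subsection{Minimax optimality}

A lower bound over all models with a given $\lambda$ could be witnessed by a single source, and would say little about how the sources combine. We therefore fix both signal matrices. Let $\bar D_R,\bar D_X$ be positive semidefinite $r\times r$ matrices, and fix $\beta\ge4$ and $\sigma_X>0$. Let $\mathcal P$ consist of all $(\Pi,\Theta,M)$ that satisfy Assumption \ref{as:pure} and
\[
\sigma_K(\Pi)^2\ge\frac{N}{\beta K},\qquad
(1-\eta_s)\bar D_s\preceq D_s\preceq(1+\eta_s)\bar D_s,\qquad \eta_s=\tfrac13\min\{1,\sqrt{N/p_s}\}.
\]
The responses are independent Bernoulli variables, with $\sigma_R=1/2$, and the covariates have independent $N(0,\sigma_X^2)$ noise. Put
\[
\bar\cI=\sum_s\bar D_s\Big(\bar D_s+\frac{p_sK}{N}I\Big)^{-1}\bar D_s,\qquad\bar\lambda=\lambda_{\min}(\bar\cI).
\]
If $\bar\cI$ is singular, $1/\bar\lambda$ and $\tr(\bar\cI^{-1})$ are read as infinite.

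\begin{theorem}\label{thm:lower}
Let $N\ge CK^2$, $\operatorname{rank}(\bar D_s)\le p_s$ and $\tr(\bar D_R)\le J/12$. For every estimator there is a parameter in $\mathcal P$ under which, with probability at least $1/10$,
\[
\err(\hat\Pi,\Pi)\gtrsim\min\Big\{\frac1{\sqrt K},\sqrt{\frac{\log N}{\bar\lambda}}\Big\}+\min\Big\{\frac1K,\sqrt{\tr(\bar\cI^{-1})}\Big\}.
\]
\end{theorem}

Define the minimax error $\mathcal M$ as the infimum of those $t$ for which some estimator has $\err(\hat\Pi,\Pi)\le t$ with probability at least $0.95$ throughout $\mathcal P$.

\begin{corollary}\label{cor:minimax}
Assume the conditions of Theorem \ref{thm:lower} and $N\ge CK\log N$. The following hold with constants that depend on $\beta$ and on the stated bounds on $K$.
\begin{itemize}
\item[(a)] If $K$ is bounded, then $\mathcal M\asymp\min\{1,(\log N/\bar\lambda)^{1/2}\}$.
\item[(b)] If $K\lesssim\log N$ and $\bar\lambda\ge CK\log N$, then $\mathcal M\asymp(\log N/\bar\lambda)^{1/2}$.
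\item[(c)] For any $K$, if $\bar\lambda\ge CK(K^2+\log N)$, then $\mathcal M\asymp\{\tr(\bar\cI^{-1})+\log N/\bar\lambda\}^{1/2}$.
\end{itemize}
In (a) and (b) the rate is attained with the data-driven rule \eqref{eq:select}.
\end{corollary}

For bounded $K$, uniformly consistent estimation is thus possible if and only if $\bar\lambda/\log N\to\infty$. The matrices $\bar D_R$ and $\bar D_X$ need not commute, and the ratios of $N$, $J$ and $W$ are unrestricted.

\subsection{Why a weighted sum of Gram matrices is not enough}

Let $K=3$, $N=3n+1$, $J=2N^2$, $W=N^3$ and $\theta=N^{-3/4}$. Each profile has $n$ pure subjects, and the last subject has score $\one/3+H\delta$ with $\|\delta\|\le1/3$. Writing $x_i=H^\top\pi_i$, let all entries be independent with
\begin{equation}\label{eq:example}
\operatorname{pr}(R_{ij}=1)=\tfrac12+\tfrac14(-1)^jx_{i1},\qquad X_{ij}\sim N\big(N^{-1/2}(x_{i1}+\theta x_{i2}),1\big).
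\end{equation}
The two sources measure almost the same trait, and the second trait is visible only in their difference.

\begin{proposition}\label{prop:gram}
In model \eqref{eq:example}, Algorithm \ref{alg:main} with $1/4\in\cA$ has error $O(N^{-1/4}\sqrt{\log N})$ with probability $1-O(N^{-10})$. On the other hand, for any deterministic $\alpha\ge N^{-1/2}$, any estimator that uses only the off-diagonal entries of $RR^\top+\alpha XX^\top$ has error at least $1/6$ with probability at least $1/2-o(1)$, for some $\delta$. If the response noise is $N(0,1/4)$ instead, this holds for every $\alpha\ge0$.
\end{proposition}

The negative statement covers diagonal deletion, heteroskedastic principal component analysis and its deflated version \citep{zhouchen} applied to $[R\mid\sqrt\alpha X]$. For binary responses some lower limit on $\alpha$ is unavoidable, because $RR^\top$ is integer-valued and a tiny $\alpha$ allows both Gram matrices to be read off their sum. The matrix of \citet{xugu} has the same off-diagonal entries, but its diagonal is imputed source by source, so the proposition does not formally cover it. Their theorem does not apply to \eqref{eq:example} for any $\alpha$, since neither mean matrix has rank three.

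\subsection{Discussion of assumptions}

Theorem \ref{thm:main} places no incoherence condition on $\Theta$ or $M$, so the signal may be carried by a few variables. Assumption \ref{as:subg} also covers one-hot encodings of independent categorical items, with $\sigma_R=1/\sqrt2$, and binary items that are dependent within blocks of size $m$, with $\sigma_R=\sqrt m/2$. The exponent 10 in the failure probability may be replaced by any constant after adjusting the other constants. This gives the probability $1-O(\max_s d_s)^{-10}$ stated by \citet{xugu} when $J$ and $W$ are polynomial in $N$.

In Theorem \ref{thm:lower}, the rank condition is necessary for $\mathcal P$ to be nonempty. The trace condition keeps the response probabilities in our construction within $[1/4,3/4]$. Since $\tr(D_R)\le KJ$ always holds, for bounded $K$ it excludes only signals within a constant factor of the largest possible size.

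\section{Discussion}\label{sec:discussion}

We have shown that the accuracy of covariate-assisted membership estimation is determined by the sum of two effective information matrices. The optimal rate is reached by compressing the sources separately and then equalizing their noise levels.

The closest work on weighting is that of \citet{baharav}, who compare decomposing the stacked data with stacking separately computed singular vectors. For identically distributed noise and proportionally growing dimensions, they derive limiting overlaps and optimal weights, and they find that the second approach can be better when the sources are misaligned. Related weights appear in \citet{hong}. Our estimator is a sample-split relative of that second approach, and Proposition \ref{prop:gram} is in line with their finding. Our results are finite-sample and row-wise, hold for arbitrary aspect ratios and conditioning, and include a lower bound over all estimators.

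\citet{mama} prove that stacking is minimax optimal for a shared subspace when the matrices have comparable sizes or strong signals. \citet{mgmd} obtain minimax Frobenius rates for transfer between two well-conditioned matrices of equal rank. For mixed memberships, \citet{qing} treats one sub-Gaussian source. \citet{snider} study matrix-valued data, obtain nearly minimax rates for reconstructing the mean, and note that several modalities can restore identifiability. We are not aware of an earlier matching pair of row-wise bounds for two sources with arbitrary signal matrices.

Some gaps remain. If $K$ grows and the range of the noise is within a factor $\sqrt K$ of the largest allowed by Assumption \ref{as:bdd}, then $\eps_b$ may exceed the left side of \eqref{eq:compare} by up to $\sqrt K$, and we do not claim to subsume the earlier theorem there. For $K\gg\log N$, the exact rate is proved only for strong signals and with $\sigma_X^2$ known to within a factor two. The lower bound concerns balanced profiles. Finally, the numerical constants in the algorithms were chosen for the proofs, and we have not studied their empirical calibration.

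\appendix

\section{Auxiliary lemmas}

We use the matrix Chernoff inequality \citep[Theorem 1.1]{tropp} in the following form. Let $S$ be a sum of independent positive semidefinite $m\times m$ matrices of norm at most $h$. Then $\lambda_{\min}(S)\le\lambda_{\min}(\E S)/2$ has probability at most $m\exp\{-\lambda_{\min}(\E S)/(8h)\}$. For $t\ge2e\|\E S\|$, the event $\|S\|\ge t$ has probability at most $m2^{-t/h}$.

\begin{lemma}\label{lem:folds}
Under Assumption \ref{as:pure}, $\lambda_{\min}(\Gamma)\ge\sigma_K(\Pi)^2\ge N/(\mu K^2)$. If $N\ge C_0\mu K\log N$, then with probability $1-O(N^{-10})$ every set $\cT$ that contains a fold satisfies
\begin{equation}\label{eq:folds}
\Pi_\cT^\top\Pi_\cT\succeq\Pi^\top\Pi/10,\qquad\Gamma/10\preceq\tilde F_\cT^\top\tilde F_\cT\preceq\Gamma .
\end{equation}
\end{lemma}
\begin{proof}
Since $\Pi\one=\one$, we have $\|\tilde F_\cT x\|=\min_t\|\Pi_\cT(Hx-t\one)\|$. Taking all subjects gives $\lambda_{\min}(\Gamma)\ge\sigma_K(\Pi)^2$. The same identity shows that the first part of \eqref{eq:folds} implies the second. The pure subjects show that each diagonal entry of $(\Pi^\top\Pi)^{-1}$ is at most $\mu K/N$, so its trace is at most $\mu K^2/N$.

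The vectors $(\Pi^\top\Pi)^{-1/2}\pi_i$ have squared norm at most $\mu K/N$, and their outer products sum to $I$. By matrix Chernoff, the first part of \eqref{eq:folds} fails for a given fold with probability at most $K\exp\{-N/(40\mu K)\}$.
\end{proof}

\begin{lemma}\label{lem:subg}
Let $E$ consist of $n$ rows of $E^s/\sigma_s$ under Assumption \ref{as:subg}. Fix $B\in\mathbb R^{p_s\times m}$, a vector $a$ with $\|a\|\le1$, and $t>0$. Each of
\[
\|EB\|\le2\|B\|\sqrt{2(n+m)\log9+2t},\qquad\|a^\top EB\|\le\|B\|_F+\|B\|\sqrt{2t}
\]
holds with probability at least $1-e^{-t}$.
\end{lemma}
\begin{proof}
By independence of the rows, $\E\exp(a^\top Ev)\le\exp(\|v\|^2/2)$. The second bound is then the quadratic form inequality of \citet{hkz}. For the first, $\|EB\|\le2\max u^\top EBv$ over $1/4$-nets of the two unit spheres, which have at most $9^{n+m}$ pairs. Apply the sub-Gaussian tail bound to each pair.
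\end{proof}

\begin{lemma}\label{lem:bdd}
Let $E$ consist of rows of $E^s/\sigma_s$ under Assumption \ref{as:bdd}. Fix $B$ with at most $N$ columns, and let $h=\|B\|_F+\|B\|\sqrt{\log N}+b_s\|B\|_{2,\infty}\log N$. With probability $1-O(N^{-10})$,
\begin{gather*}
\|EB\|_{2,\infty}\lesssim h,\qquad\|EB\|\lesssim\sqrt N\|B\|+h\sqrt{\log N},\\
\|E\|^2\lesssim N+p_s,\qquad\|E^\top\|_{2,\infty}^2\lesssim N+q_s .
\end{gather*}
\end{lemma}
\begin{proof}
The norm of $z_i=B^\top E_{i,:}^\top$ is the supremum over unit $v$ of $\sum_jE_{ij}(Bv)_j$. Its mean is at most $\|B\|_F$, each sum has variance at most $\|B\|^2$, and each term is bounded by $b_s\|B\|_{2,\infty}$. The inequality of \citet{bousquet} therefore gives $\|z_i\|\lesssim\|B\|_F+\|B\|\sqrt t+b_s\|B\|_{2,\infty}t$ with probability $1-e^{-t}$. This proves the first bound. The second follows from matrix Chernoff applied to $z_iz_i^\top1\{\|z_i\|\le Ch\}$, whose means are at most $\|B\|^2I$.

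By \citet[Corollary 3.12 and Remark 3.13]{bvh}, $\|E\|\lesssim\sqrt N+\sqrt{p_s}+b_s\sqrt{\log d_s}$ with probability $1-d_s^{-10}$. By the scalar Chernoff bound, all squared column norms are at most $C(N+b_s^2\log d_s)$ with the same probability. Now use $b_s^2\log d_s\lesssim q_s\le p_s$.
\end{proof}

\section{Proofs of the upper bounds}

\subsection{Two key lemmas}

The first lemma shows that compression retains the effective information. It needs no eigengap. We drop the index $s$ and take $\sigma_s=1$, which is permitted because Algorithm \ref{alg:compress} is scale invariant. Subscripts 1 and 2 refer to the two folds.

\begin{lemma}\label{lem:compress}
Let \eqref{eq:folds} hold and let $V$ be an orthonormal basis of $\col(L)$. Suppose that, for some $\tau>0$ and an absolute constant $C_2\ge94$,
\[
\max\{\|E_1V\|^2,\|E_2V\|^2,\|E_1E_2^\top\|\}\le\tau/2,\qquad\|E_1\|^2\le\rho:=C_2(p+\tau).
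\]
Then
\[
L^\top\hat V\hat V^\top L\succeq c\,D(D+p\Gamma^{-1})^{-1}D-C\frac{\tau^2}{p+\tau}\Gamma^{-1}.
\]
\end{lemma}
\begin{proof}
Replacing $F$ by $F\Gamma^{-1/2}$ and $L$ by $L\Gamma^{1/2}$ conjugates both sides by $\Gamma^{1/2}$. We may thus assume $\Gamma=I$, and also $L\ne0$. Choose $V$ so that $L=V\Sigma O^\top$ is a compact singular value decomposition. For $j=1,2$ put $A_j=\tilde Y_jV=\tilde F_jO\Sigma+\tilde E_jV$. Centring does not increase spectral norms, so \eqref{eq:folds} gives
\begin{equation}\label{eq:Aj}
\Sigma^2/20-\tau I\preceq A_j^\top A_j\preceq2\Sigma^2+2\tau I,\qquad\text{hence}\quad A_1^\top A_1\preceq40A_2^\top A_2+42\tau I .
\end{equation}
Moreover, $\tilde Y_1\tilde Y_2^\top=A_1A_2^\top+\tilde E_1(I-VV^\top)\tilde E_2^\top$. The first term has rank at most $r$ and the second has norm at most $\tau$. With $P=I-QQ^\top$ we obtain $\|P\tilde Y_1\tilde Y_2^\top\|\le\tau$, and so $\|PA_1A_2^\top\|\le2\tau$. By \eqref{eq:Aj}, $x=\|PA_1\|^2$ satisfies
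\[
x^2\le\|PA_1(A_1^\top A_1)A_1^\top P\|\le160\tau^2+42\tau x .
\]
Therefore $x\le46\tau$, and $T=A_1^\top Q$ satisfies
\begin{equation}\label{eq:T}
TT^\top=A_1^\top A_1-A_1^\top PA_1\succeq\Sigma^2/20-47\tau I .
\end{equation}

Let $B=\tilde Y_1^\top Q$. Then $V^\top B=T$ and $(I-VV^\top)B=(I-VV^\top)\tilde E_1^\top Q$, so $B^\top B\preceq T^\top T+\rho I$. The matrix $B(T^\top T+\rho I)^{-1}B^\top$ thus has norm at most one and range $\col(B)$, and is dominated by $\hat V\hat V^\top$. Consequently
\[
V^\top\hat V\hat V^\top V\succeq T(T^\top T+\rho I)^{-1}T^\top=I-\rho(TT^\top+\rho I)^{-1}\succeq g(\Sigma^2),\qquad g(a)=\frac{a/20-47\tau}{a/20-47\tau+\rho}.
\]
The last step uses \eqref{eq:T}, $\rho\ge94\tau$ and the monotonicity of the inverse. Hence $L^\top\hat V\hat V^\top L\succeq O\Sigma^2g(\Sigma^2)O^\top$.

If $a\ge1880\tau$, then $g(a)\ge a/(a+40\rho)\ge ca/(a+p)$. If $a<1880\tau$, then $g(a)\ge-94\tau/\rho$, so both $-ag(a)$ and $a^2/(a+p)$ are at most $C\tau^2/(p+\tau)$. In either case $ag(a)\ge ca^2/(a+p)-C\tau^2/(p+\tau)$. Since $D=O\Sigma^2O^\top$, the claim follows.
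\end{proof}

\begin{lemma}\label{lem:vertex}
Let Assumption \ref{as:pure} hold, and let $\hat U=(\Pi+\Xi)T$ with $T$ invertible and $\|\Xi\|_{2,\infty}\le\delta$. If $\sqrt K\delta$ is below a small absolute constant, then Algorithm \ref{alg:vertex} returns $\hat\Pi$ with $\err(\hat\Pi,\Pi)\lesssim\delta$.
\end{lemma}
\begin{proof}
The algorithm is invariant under right multiplication of $\hat U$ by invertible matrices. Let $\Xi_0$ be the rows of $\Xi$ at one pure subject per profile, so that $\|\Xi_0\|\le1/2$. We may replace $\hat U$ by
\begin{equation}\label{eq:normalize}
(\Pi+\Xi)(I+\Xi_0)^{-1}=\Pi+(\Xi-\Pi\Xi_0)(I+\Xi_0)^{-1}.
\end{equation}
Now $e_1,\dots,e_K$ are among the $u_i$, and $u_i=\pi_i+\xi_i$ with $\|\xi_i\|\le\delta':=4\delta$ and $\|\xi_i\|_1\le\gamma:=\sqrt K\delta'$. It follows that $\|v\|_1/(1+\gamma)\le\|v\|_*\le\|v\|_1$. The number $\gamma$ is as small as we wish.

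If $\|u_l-e_k\|_*\ge1/20$, then $2(1-\pi_{lk})\ge1/20-\gamma$, so $u_{lk}\le1-1/40+2\gamma$. Thus $e_k$ has distance at least $(1/40-2\gamma)/(1+\gamma)>1/100$ from the convex hull of such points, and is extreme. If $u_i$ has distance at least $1/20$ from every $e_k$, then its hull in Step 1 contains $\pi_i$, so $i$ is not extreme. Every extreme point is therefore within $1/20$ of some $e_k$. Distinct $e_k$ are at distance at least $2/(1+\gamma)$, so Step 2 selects exactly one point near each. After relabelling, $\hat U_S=I+\Delta$, where the rows of $\Delta$ have $\ell_1$-norm at most $1/10$.

Suppose that this last property holds and that the entries of $\Delta$ are bounded by $m\le1/10$. Write $(I+\Delta)^{-1}=I+\Delta'$. The entries of $\Delta'=-(I+\Delta)^{-1}\Delta$ are bounded by $10m/9\le1/9$. In column $k$ of $\hat U\hat U_S^{-1}$, the point $e_k$ has value $1+\Delta'_{kk}$, while subject $i$ has value at most
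\[
\pi_{ik}(1+\Delta'_{kk})+(1-\pi_{ik})/9+\delta'+10\gamma m/9 .
\]
The maximizer therefore satisfies $1-\pi_{ik}\le2\delta'+2\gamma m$. So the new $\Delta$ has entries bounded by $3\delta'+2\gamma m\le1/10$, and its rows again have $\ell_1$-norm at most $1/10$.

Put $m_0=1/10$ and $m_{j+1}=3\delta'+2\gamma m_j$. For $j\ge1$ we have $m_j\le6\delta'+2^{1-j}\gamma$, and after $j$ rounds $1-\pi_{S_k,k}\le m_j$. At $j=\lceil\log_2K\rceil$ this is at most $8\delta'$. The final $\Delta$ thus satisfies $\|\Delta\|_{2,\infty}\le17\delta'$ and $\|\Delta\|\le1/2$. Identity \eqref{eq:normalize}, with $\Delta$ in place of $\Xi_0$, gives $\|\hat U\hat U_S^{-1}-\Pi\|_{2,\infty}\le36\delta'$. Projection on the simplex cannot increase the error of a row.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Condition on folds that satisfy \eqref{eq:folds}. The constants $c,C$ below do not depend on $c_0$. We use $\nu(AB)\le\nu(A)\|B\|$ and $\nu([A\mid B])^2\le\nu(A)^2+\nu(B)^2$. Steps 1 to 3 concern the construction of $U'$ and apply equally to $U''$.

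\textbf{Step 1: the compressed data.} Apply Lemma \ref{lem:subg} with $t=11\log N$ to $B=V$, to $B=I$ and, conditionally on $E_2$, to $B=E_2^\top$. With probability $1-O(N^{-10})$, the hypotheses of Lemma \ref{lem:compress} hold for source $s$ with $\tau=C(N+\sqrt{Np_s})$. For this value, $\tau^2/(p_s+\tau)\lesssim N$. Let $B_s=\hat V_s^\top L_s$. Since $N\Gamma^{-1}\preceq\mu K^2I\preceq c_0^2\cI$,
\begin{equation}\label{eq:retained}
B_R^\top B_R+B_X^\top B_X\succeq c\cI-CN\Gamma^{-1}\succeq(c/2)\cI .
\end{equation}
By \eqref{eq:centred}, $Z_s/\sigma_s$ equals $F_\cT B_s^\top+\cE_s$ plus an intercept, where $\cE_s=E^s_\cT\hat V_s/\sigma_s$. Here and below, an intercept is a matrix with identical rows. The matrix $\hat V_s$ is independent of $E^s_\cT$. Lemma \ref{lem:subg}, applied to the whole matrix and to each row, gives
\begin{equation}\label{eq:nu}
\nu(\cE_s)\le10
\end{equation}
with probability $1-O(N^{-10})$. The rest of the proof of (a) is deterministic.

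\textbf{Step 2: the value $\alpha^*$ has small discrepancies.} Let $w=\alpha^*\sigma_X^2/\sigma_R^2\in[1/2,2]$ and $Z=[Z_R\mid\sqrt{\alpha^*}Z_X]/\sigma_R$. Up to an intercept,
\[
Z=F_\cT B^\top+\cE,\qquad B^\top=[B_R^\top\mid\sqrt wB_X^\top],\qquad B^\top B\succeq c\cI,\qquad\nu(\cE)\le10\sqrt3 .
\]
Let $O$ be an orthonormal basis of $\col(B)$, and let $\hat O$ contain the $r$ leading right singular vectors of $\tilde Z$. Then $\|\tilde F_\cT B^\top(I-\hat O\hat O^\top)\|\le2\|\cE\|\le C\sqrt N$, whereas $\sigma_r(\tilde F_\cT B^\top)^2\ge c\lambda N/(\mu K^2)$. Hence
\begin{equation}\label{eq:angle}
\|(I-OO^\top)\hat O\|=\|O^\top(I-\hat O\hat O^\top)\|\le C\sqrt K\eps\le1/2 .
\end{equation}
The matrix $G=\hat O(O^\top\hat O)^{-1}O^\top$ therefore has $\|G\|\le2$, and $B^\top G=B^\top$. The columns of $ZG$ lie in $\col(\hat U_{\alpha^*})$, and $Z-ZG$ equals $\cE(I-G)$ plus an intercept. As $\nu(\cE(I-G))\le30\sqrt3<52$, we obtain
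\[
\dis_R(\alpha^*)\le52\sigma_R,\qquad\dis_X(\alpha^*)\le52\sigma_R/\sqrt{\alpha^*}\le74\sigma_X .
\]
So $\hat\alpha$ exists, with $\dis_R(\hat\alpha)\le60\sigma_R$ and $\dis_X(\hat\alpha)\le74\sigma_X$.

\textbf{Step 3: small discrepancies imply accuracy.} By Step 2 and because $\one\in\col(U')$, there is $\cE'$ with $\nu(\cE')\le C$ such that the columns of $F_\cT B^\top+\cE'$ lie in $\col(U')$. Multiply on the right by $\Psi=B(B^\top B)^{-1}H^\top$, which satisfies
\[
\|\Psi\|^2\lesssim1/\lambda,\qquad\|\Psi\|_F^2\lesssim\tr(\cI^{-1}),
\]
and add $\one\bar\pi^\top$. Thus the columns of $\Pi_\cT+\Xi'$ lie in $\col(U')$, where $\Xi'=\cE'\Psi$. Writing $\Pi_5$ for the rows in fold 5, Lemma \ref{lem:folds} gives
\begin{equation}\label{eq:Xi}
\|\Xi'\|_{2,\infty}\lesssim\eps,\qquad\|\Xi'\|\lesssim\sqrt{N/\lambda}\lesssim\sqrt K\eps\,\sigma_K(\Pi_5).
\end{equation}
Hence $\Pi_\cT+\Xi'$ has rank $K$, and $U'=(\Pi_\cT+\Xi')T'$ with $T'$ invertible. The same holds for $U''$, with matrices $\Xi''$ and $T''$.

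\textbf{Step 4: alignment.} For $i$ in folds 1 and 2, substitution in the definition of $\hat U$ gives
\begin{equation}\label{eq:align}
\hat U_{i,:}(T')^{-1}=\pi_i^\top+\Xi''_{i,:}+a_i^\top(\Xi'_5-\Xi''_5),\qquad a_i^\top=(\pi_i^\top+\Xi''_{i,:})(\Pi_5+\Xi''_5)^+ .
\end{equation}
Let $\Lambda=(\Pi_5^\top\Pi_5)^{-1/2}$, so that $a_i^\top=(\pi_i^\top+\Xi''_{i,:})\Lambda(\Pi_5\Lambda+\Xi''_5\Lambda)^+$. The matrix $\Pi_5\Lambda$ has orthonormal columns, and $\|\Xi''_5\Lambda\|\lesssim\sqrt K\eps$ by \eqref{eq:Xi}. The last pseudoinverse is therefore within $C\sqrt K\eps$ of $(\Pi_5\Lambda)^\top$. Also $\|\Lambda\pi_i\|^2\le10\mu K/N$ and $\|\Xi''_{i,:}\Lambda\|\lesssim\sqrt K\eps\sqrt{\mu K/N}$. With $\bar a_i=\Pi_5\Lambda^2\pi_i$, we conclude that
\begin{equation}\label{eq:ai}
\|\bar a_i\|\le\sqrt{10\mu K/N}\le1,\qquad\|a_i-\bar a_i\|\lesssim\sqrt K\eps\sqrt{\mu K/N}.
\end{equation}
The last term in \eqref{eq:align} thus has norm at most $C\sqrt{\mu K/N}\sqrt{N/\lambda}\le C\eps$. So $\hat U=(\Pi+\Xi)T'$ with $\|\Xi\|_{2,\infty}\lesssim\eps$, and Lemma \ref{lem:vertex} proves (a).

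\textbf{Proof of (b).} Now $U'=\hat U_{\alpha^*}$, and in Step 3 we may take $\cE'=\cE G$. Since $OO^\top G\Psi=\Psi$,
\[
\Xi'=\cE\Psi+\cE(I-OO^\top)G\Psi .
\]
By \eqref{eq:angle}, the second term has $\nu$-norm at most $C\sqrt K\eps/\sqrt\lambda$. It therefore contributes $O(\sqrt K\eps^2)$ to each row of $\Xi$, both directly and through $a_i$ in \eqref{eq:align}. The same holds for $\Xi''$. By \eqref{eq:ai}, replacing $a_i$ by $\bar a_i$ also costs $O(\sqrt K\eps^2)$.

What remains of a row of $\Xi$ is a sum of at most three terms $\pm a^\top\cE\Psi$, where $\cE\Psi$ comes from one of the two runs and $a$ is a coordinate vector or $\bar a_i$ extended by zeros. The vector $a$ depends only on the folds, while $\hat V_R$, $\hat V_X$ and $\Psi$ depend only on the training rows of that run. Condition on these rows and apply the second bound of Lemma \ref{lem:subg} to each source, with $t=11\log N$. With probability $1-O(N^{-10})$, all these terms have norm at most $C(\|\Psi\|_F+\|\Psi\|\sqrt{\log N})$. Lemma \ref{lem:vertex} gives (b).

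\textbf{Proof of (c).} Step 1 for the responses alone gives $B_R^\top B_R\succeq c\cI_R$ and $\nu(\cE_R)\le10$. Step 2 with $Z=Z_R/\sigma_R$ gives $\dis_R(0)\le52\sigma_R$. So $\hat\alpha$ exists and $\dis_R(\hat\alpha)\le60\sigma_R$, whatever $X$ is. Steps 3 and 4 now apply with $B=B_R$. \qed

\subsection{Proof of Theorem \ref{thm:bdd}}

Only Step 1 changes. Drop the index $s$ and take $\sigma_s=1$. Lemma \ref{lem:bdd} with $B=V$ has $h\lesssim\omega_b$, so $\|E_jV\|^2\lesssim N$ for $j=1,2$. Also $\|E_j\|^2\lesssim N+p$. Condition on $E_2$ and take $B=E_2^\top$. Then
\[
\|B\|_F^2\le\min\{N,p\}\|B\|^2\lesssim Np,\qquad b^2\|B\|_{2,\infty}^2\log^2N\lesssim q(N+q)\log N\lesssim Np\log N .
\]
Hence $h^2\lesssim Np\log N$ and $\|E_1E_2^\top\|\lesssim N+\sqrt{Np}\log N$. Lemma \ref{lem:compress} applies with $\tau=C(N+\sqrt{Np}\log N)$, for which $\tau^2/(p+\tau)\lesssim\ell_s$.

Let $\check V$ be $\hat V$ after trimming. At most $q/(C_1\mu_0K)$ rows are removed, so $\|(\hat V-\check V)^\top V\|^2\le q/(C_1p)$. Therefore
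\[
L^\top\check V\check V^\top L\succeq\tfrac12L^\top\hat V\hat V^\top L-\frac{q}{C_1p}D .
\]
We have $aq/p\le2a^2/(a+p)$ for $a\ge q$, and $aq/p\le N$ for $a\le q$. Applied to the eigenvalues of $\Gamma^{1/2}D\Gamma^{1/2}$, this gives $(q/p)D\preceq2\cI_s+N\Gamma^{-1}$. For large $C_1$ it follows that $L^\top\check V\check V^\top L\succeq c\cI_s-C\ell_s\Gamma^{-1}$. Summing over the sources and using the condition on $\cI$ gives the conclusion of \eqref{eq:retained}.

Finally, $\|\check V\|\le1$, $\|\check V\|_F^2\le K$ and $\|\check V\|_{2,\infty}^2\le C_1\mu_0K^2/q$. Lemma \ref{lem:bdd} gives $\nu(\cE_s)\le C\sqrt{C_1}$ in place of \eqref{eq:nu}. For large $C_1$, Step 2 then shows that $\alpha^*$ passes the threshold $C_1\sigma_R$. Steps 2 to 4 go through with $\eps_b$ in place of $\eps$. \qed

\subsection{Proof of Proposition \ref{prop:compare}}

Let $A_s=\Gamma^{1/2}D_s\Gamma^{1/2}$. The matrix $F\Gamma^{-1/2}$ has orthonormal columns that lie in $\col(\Pi)$ and are orthogonal to $\one$. By \eqref{eq:centred}, $\sigma_s^2\|A_s\|\le\sigma_1(\E Y^s)^2$, so
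\[
\zeta_s\ge\sigma_s^2\sqrt{N\log N}\sqrt{\|A_s\|+p_s}.
\]
Let $x$ be a unit eigenvector for the smallest eigenvalue of $\Gamma^{1/2}\cI\Gamma^{1/2}=\sum_sA_s(A_s+p_sI)^{-1}A_s$. This eigenvalue is at most $\|\Gamma\|\lambda\le\sigma_1(\Pi)^2\lambda$. By Cauchy--Schwarz, $x^\top A_sx\le\sigma_1(\Pi)\sqrt\lambda\sqrt{\|A_s\|+p_s}$. Since $\col(\mathcal G)\subseteq\col(\Pi)$,
\[
\sigma_K(\mathcal G)\le\sigma_R^2x^\top A_Rx+\alpha\sigma_X^2x^\top A_Xx\le\sigma_1(\Pi)\sqrt\lambda\,\frac{\zeta_R+\alpha\zeta_X}{\sqrt{N\log N}},
\]
which is \eqref{eq:compare}.

If $Kb_s^2\log d_s\lesssim q_s$, then $\mu K+\omega_b^2\lesssim\mu_*K\log N$. This gives the bound on $\eps_b$ and, with \eqref{eq:old}, the first and third conditions of Theorem \ref{thm:bdd}. The last part of \eqref{eq:old} shows that each eigenvalue $a$ of $A_s$ satisfies $a\ge\sigma_K(\E Y^s)^2/\sigma_s^2\gg(N+\sqrt{Np_s})\log N$. Then $a^2/(a+p_s)\ge\frac12\min\{a,a^2/p_s\}\gg\ell_s$, which gives the second condition. \qed

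\section{Proofs of the optimality results}

\subsection{Proof of Theorem \ref{thm:lower}}

For a source $s$, write $p=p_s$, $m=pK/N$ and $\phi(a)=a^2/(a+m)$. Let $n=\lfloor N/(2K)\rfloor$. We use membership matrices with $n$ pure subjects for each profile, $n$ test subjects whose scores are chosen below, and all other subjects at $\one/K$. They satisfy $\sigma_K(\Pi)^2\ge n\ge N/(4K)$. With $x_i=H^\top\pi_i$, we have $\|x_i\|\le1$ and, for each test subject $i$,
\[
I\preceq\Gamma_{-i}:=\sum_{j\ne i}x_jx_j^\top\preceq(N/K)I .
\]
Two such matrices share their pure rows, so the permutation in the loss between them may be taken to be the identity.

\textbf{The prior.} Put $\Theta=(\one\one^\top+L_RH^\top)/2$ and $M=\sigma_XL_XH^\top$, with $L_R$ and $L_X$ independent. For each source, work in an orthonormal eigenbasis of $\bar D_s$, with eigenvalues $g_k$.

If $p\le N$, the matrix $L_s$ is deterministic. Its nonzero columns are $\sqrt{g_k}$ times distinct vectors of the discrete cosine basis, whose entries are bounded by $\sqrt{2/p}$. Then $D_s=\bar D_s$.

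If $p>N$, the rows of $L_s$ are independent copies of $l=(\sqrt{g_k/p}\,z_k)_k$. The $z_k$ are independent, uniform on $[-\sqrt3,\sqrt3]$ for responses and standard normal for covariates. With probability $0.99$, the empirical second moment matrix of the $p$ copies of $z$ is within $C\sqrt{K/p}\le\eta_s$ of $I$ \citep[Theorem 4.6.1]{vershynin}.

In both cases the rows of $L_R$ have norm at most $1/2$, by the trace condition, so the entries of $\Theta$ lie in $[1/4,3/4]$. The prior gives $\mathcal P$ probability at least $0.98$. Let $\mathbb P_\Pi$ be the marginal law of the data.

\textbf{The divergence.} We claim that if $\Pi$ and $\Pi'$ differ only at a test subject $i$, with $x_i-x_i'=\delta$, then
\begin{equation}\label{eq:kl}
\mathrm{KL}(\mathbb P_\Pi,\mathbb P_{\Pi'})\lesssim\delta^\top(\bar\cI+KI)\delta .
\end{equation}
The divergences of the sources add. If $p\le N$, a source contributes at most $C\delta^\top\bar D_s\delta$. This suffices because $a\le\phi(a)+m$ and $m\le K$.

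Let $p>N$. The columns of the source are then independent and identically distributed. Let $y$ be one column without its $i$th entry, and let $\bar l=\E(l\mid y)$. The joint law of $(l,y)$ is the same under both hypotheses. We first show that
\begin{equation}\label{eq:post}
p\,\E(\delta^\top\bar l)^2\lesssim\sum_k\delta_k^2\min\{g_k,g_k^2/m\}\le2\,\delta^\top\phi(\bar D_s)\delta .
\end{equation}
Split the sum $\delta^\top\bar l$ according to whether $g_k\ge m$. By Jensen's inequality, the part with $g_k\ge m$ has second moment at most $\sum_{g_k\ge m}\delta_k^2g_k/p$. For the other part we use Stein's identity $\E\{z_kf(z_k)\}=\E\{w(z_k)f'(z_k)\}$, where $w(z)=(3-z^2)/2$ in the uniform case and $w=1$ in the normal case. Applied to the likelihood of $y$, it gives
\[
\bar l_k=(g_k/p)\,\E\{w(z_k)S_k\mid y\},
\]
where $S$ is the gradient in $l$ of the log-likelihood of $y$. Given $l$, the vector $S$ has mean zero and covariance at most $\frac43\Gamma_{-i}\preceq\frac43(N/K)I$. Since $0\le w\le3/2$, Jensen's inequality bounds the second moment of this part by $3\sum_{g_k<m}\delta_k^2g_k^2/(mp)$. This proves \eqref{eq:post}.

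For a response column, entry $i$ given $y$ is Bernoulli with mean $(1+x_i^\top\bar l)/2\in[1/4,3/4]$. The column therefore contributes at most $C\,\E(\delta^\top\bar l)^2$.

For a covariate column divided by $\sigma_X$, entry $i$ given $y$ is $N(x_i^\top\bar l,1+x_i^\top\Omega x_i)$, where $\Omega$ is the posterior covariance of $l$. For $v,v'\ge1$, the divergence between $N(a,v)$ and $N(a',v')$ is at most $(a-a')^2+(v-v')^2$. Here the variances differ by $|(x_i+x_i')^\top\Omega\delta|\le2\|\Omega\delta\|$. Since $\bar l=\Omega\sum_{j\ne i}x_jy_j$, its covariance is at least $\Omega\Gamma_{-i}\Omega\succeq\Omega^2$. So $\|\Omega\delta\|^2\le\E(\delta^\top\bar l)^2$, and this column also contributes at most $C\,\E(\delta^\top\bar l)^2$. Summing over the columns and using \eqref{eq:post} proves \eqref{eq:kl}.

\textbf{The logarithmic term.} We use the standard reductions of Fano and Assouad \citep[Chapter 2]{tsybakov}. Let $\delta$ be an eigenvector of $\bar\cI$ for $\bar\lambda$, with
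\[
\|\delta\|=c\min\big\{K^{-1/2},\sqrt{\log n/(\bar\lambda+K)}\big\}.
\]
The vector $H\delta$ sums to zero and has $\ell_1$-norm at most one. Hence there is a score $\pi^0$ such that $\pi^0+H\delta$ is also a score. Let $\Pi^0$ put all test subjects at $\pi^0$, and let $\Pi^i$ move the $i$th of them to $\pi^0+H\delta$. These $n$ alternatives are at mutual distance $\|\delta\|$. By \eqref{eq:kl}, each has divergence at most $(\log n)/4$ from $\mathbb P_{\Pi^0}$. By Fano's inequality, the error is at least $\|\delta\|/2$ with average probability at least $1/2$. Note that $\log n\ge(\log N)/2$.

\textbf{The trace term.} Let $(\lambda_k,v_k)$ be orthonormal eigenpairs of $\bar\cI$, and put
\[
t_k=\frac{\varrho}{\sqrt{\lambda_k+K}},\qquad\varrho=c\min\Big\{1,\frac{1}{K\sqrt{\tr(\bar\cI+KI)^{-1}}}\Big\}.
\]
Give one test subject the score $\one/K+H\sum_k\epsilon_kt_kv_k$, with independent uniform signs $\epsilon_k$, and put the others at $\one/K$. This is a valid score because $\|t\|\le1/K$. By \eqref{eq:kl} and Pinsker's inequality, changing one sign changes the law by at most $1/4$ in total variation.

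Let $\hat\epsilon$ index the alternative nearest to $\hat\Pi$. Each $\hat\epsilon_k$ is wrong with probability at least $3/8$. Thus $\chi=\sum_kt_k^21\{\hat\epsilon_k\ne\epsilon_k\}/\|t\|^2\in[0,1]$ has mean at least $3/8$, and $\chi\ge1/4$ with probability at least $1/6$. By the triangle inequality the error is at least $\|t\|\sqrt\chi$, which on this event is at least $\|t\|/2$.

Restricting the prior to $\mathcal P$ lowers these probabilities by at most $0.02$. If $\bar\lambda\ge K$, then $\bar\cI+KI\preceq2\bar\cI$, and the two bounds have the orders of the two terms in the theorem. If $\bar\lambda<K$, they are of order $K^{-1/2}$ and $K^{-1}$. Taking the larger of the two completes the proof. \qed

\subsection{Proof of Corollary \ref{cor:minimax}}

The lower bounds follow from Theorem \ref{thm:lower}; in (c), note that $\tr(\bar\cI^{-1})\le K/\bar\lambda\le K^{-2}$. For the upper bounds we compare $\cI$ with $\bar\cI$ on $\mathcal P$. Some care is needed because $\phi$ is not operator monotone.

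Drop the index $s$ and write $D=\bar D+\bar D^{1/2}\Delta\bar D^{1/2}$ with $\|\Delta\|\le\eta$. For every $x$,
\[
\|(\bar D+mI)^{-1/2}Dx\|\ge\|(\bar D+mI)^{-1/2}\bar Dx\|-\eta\|\bar D^{1/2}x\| .
\]
Since $D+mI\preceq\frac32(\bar D+mI)$, it follows that $\phi(D)\succeq\frac23\{\phi(\bar D)/2-\eta^2\bar D\}$. For $a\ge m$ we have $\eta^2a\le a/9\le\phi(a)/4$. For $a\le m$ we have $\eta^2a\le a^2/(8m)+2\eta^4m\le\phi(a)/4+2K$. Hence $\phi(D)\succeq\phi(\bar D)/6-\frac43KI$.

On $\mathcal P$ we also have $\mu\le\beta$ and $\Gamma^{-1}\preceq(\beta K/N)I$. Therefore $\cI\succeq(\bar\cI/6-3KI)/\beta$, and $\cI\succeq\bar\cI/(12\beta)$ once $\bar\lambda\ge36K$.

Theorem \ref{thm:main}(a) now gives (b). It also gives (a) when $\bar\lambda\ge C\log N$, and otherwise the trivial bound $\sqrt2$ suffices. Under the condition in (c), $\sqrt K\eps\le c_0$ and $\sqrt K\eps^2\lesssim\sqrt K(K+\log N)/\bar\lambda\lesssim(\log N/\bar\lambda)^{1/2}$, so Theorem \ref{thm:main}(b) gives the claim. \qed

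\subsection{Proof of Proposition \ref{prop:gram}}

Let $v=(1,\theta)^\top$. Then $D_R=(N^2/2)e_1e_1^\top$, $D_X=N^2vv^\top$, $\Gamma\succeq nI$ and $\mu\le2$. Hence $\cI\succeq cN^2(e_1e_1^\top+vv^\top)$ and $\lambda\gtrsim N^2\theta^2=\sqrt N$. The first claim follows from Theorem \ref{thm:main}(a).

Let $\alpha>0$ and $\mathcal D=(J/16)e_1e_1^\top+\alpha N^2vv^\top$. Its smallest eigenvalue $\gamma$ is at most $e_2^\top\mathcal De_2=\alpha N^2\theta^2$. Let $\delta$ be a corresponding eigenvector of norm $1/3$. From $\alpha N^2(v^\top\delta)^2\le\gamma$ we get $|v^\top\delta|\le\theta$. The first coordinate of $\mathcal D\delta=\gamma\delta$ then gives $|\delta_1|\lesssim\alpha\theta$. We compare the hypotheses $x_N=0$ and $x_N=\delta$.

Let a subscript 0 denote the first $N-1$ rows, and let $y^R,y^X$ be the data of the last subject. The off-diagonal entries of $RR^\top+\alpha XX^\top$ are a function of $R_0$, $X_0$ and $g=R_0y^R+\alpha X_0y^X$. Couple the two versions of $y^R$ independently across items, so that each entry differs with probability $|\delta_1|/4$, and let $\Delta$ be their difference. Given $R_0$, $X_0$ and both versions, $g$ is Gaussian with covariance $\alpha^2X_0X_0^\top$ under either hypothesis. With $u_j=(-1)^j$, the two means differ by
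\[
\Pi_0H\mathcal D\delta+\tfrac14\delta_1E^R_0u+\alpha N^{-1/2}(v^\top\delta)E^X_0\one+R_0(\Delta-\E\Delta).
\]
After division by $\alpha\sqrt W=\alpha N^{3/2}$, the expected norms of the four terms are at most constant multiples of
\[
N\theta^2,\qquad\theta,\qquad\theta,\qquad\sqrt{\theta/\alpha}.
\]
The last bound uses $\E\|R_0(\Delta-\E\Delta)\|^2\le NJ|\delta_1|/4$. All four tend to zero when $\alpha\ge N^{-1/2}$.

The restriction of $X_0$ to $\one^\perp$ is a standard Gaussian $(N-1)\times(W-1)$ matrix, so $X_0X_0^\top\succeq(W/4)I$ with probability $1-o(1)$. The total variation distance between two Gaussian laws with a common covariance is at most half the Mahalanobis distance between their means. The two laws of $(R_0,X_0,g)$ are therefore at total variation distance $o(1)$. The membership matrices are at distance $1/3$, which proves the second claim.

For Gaussian responses, couple the two versions of $y^R$ by a deterministic shift. The fourth term then vanishes, and the argument applies to every $\alpha>0$. For $\alpha=0$, take $\delta=e_2/3$; the two laws of $R$ coincide. \qed

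\end{document}
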